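# Finding Adam in a crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform random recursive tree on $m$ vertices is placed at random inside an Erdős–Rényi graph $\mathbb G(n,\lambda/n)$, and only the union is observed. We ask how large the tree must be before its root can be found. For fixed $\lambda>0$ and $m=n^{o(1)}$, we prove an all-or-nothing transition at $m=\log n/I(\lambda)$, where $I(\lambda)$ is a positive constant. If $m$ is smaller by a constant factor, the observation is asymptotically indistinguishable from pure noise, and confidence sets for the root need polynomial size. If $m$ is larger by a constant factor, the root can be found asymptotically as well as if the tree were shown without noise, so confidence sets of bounded size exist. We also show that $I(\lambda)=\exp(-(1+o(1))\sqrt{2\lambda})$ as $\lambda\to\infty$.

## 1 Introduction

Root finding is the problem of locating the first vertex of a growing network from one unlabeled snapshot. For the uniform random recursive tree, Bubeck, Devroye, and Lugosi [3] showed that a number of guesses depending only on $\varepsilon$ catches the root with probability $1-\varepsilon$. Addario-Berry, Fontaine, Khanfir, Langevin, and Têtu [1] proved that $\exp(O(\sqrt{\log(1/\varepsilon)}))$ guesses suffice, matching a lower bound from [3].

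Crane and Xu [4] proposed hiding the tree among the edges of an Erdős–Rényi graph. Devroye, Lugosi, and Maitra [5] proved that bounded confidence sets survive noise of average degree $o(\log n)$, by discarding the vertices of low degree. Bhamidi and Sakanaveeti [2] treated constant average degree by percolation.

In these noisy models the tree is spanning, so the noise contributes edges but no vertices. Yet a rumor or an infection that has just started occupies a tiny part of the network in which it is recorded. It is then natural to ask how far it must have spread before its origin can be traced.

We show that logarithmically many vertices are enough at every constant noise level, and that the transition is sharp. Among trees of size $n^{o(1)}$, those below the threshold cannot be detected. For those above it, the noise asymptotically costs nothing in root finding. At the threshold the root has degree about $\log\log n$, which is exceeded by $n^{1-o(1)}$ vertices of the noise graph.

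The closest work on small planted trees is that of Massoulié, Stephan, and Towsley [11]. They show that a planted path becomes detectable at length about $\log n/\log(1/\lambda)$ when $\lambda<1$, but is undetectable at length $o(\sqrt n)$ when $\lambda>1$. For complete $D$-ary trees, they prove detectability at logarithmic size when $\lambda$ is below a critical value. For recursive trees there turns out to be no critical noise level, even though the shape of the tree is unknown. General results on planted subgraphs of a given shape, including all-or-nothing transitions, appear in [7, 12].

### 1.1 Model definition and main results

The uniform random recursive tree (URRT) $\mathcal T_k$ has vertex set $[k]$ and root $1$. Each vertex $i\ge2$ independently chooses a uniform parent in $[i-1]$.

**Definition 1.1.** Let $T$ be the image of $\mathcal T_m$ under a uniform random injection $[m]\to[n]$, and let $\rho$ be the image of the root. Let $G\sim\mathbb G(n,\lambda/n)$. The tree, the injection and $G$ are independent. The statistician knows $m$ and $\lambda$ and observes $H=T\cup G$.

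Let $p_K$ be the largest probability with which a set of at most $K$ vertices, computed from $H$, can contain $\rho$. Put $K(\varepsilon)=\min\{K:p_K\ge1-\varepsilon\}$. Let $p_K^*$ be the corresponding probability when the unrooted tree $T$ itself is observed. Since the noise can be simulated, $p_K\le p_K^*$.

**Theorem 1.2.** *For every fixed $\lambda>0$ there is a constant $I(\lambda)\in(0,\infty)$ such that the following hold for $m=m_n=n^{o(1)}$.*

*(i) If $\limsup I(\lambda)m/\log n<1$, then $d_{\rm TV}(H,G)\to0$. If moreover $I(\lambda)m/\log n\to x$, then $K(\varepsilon)=n^{1-x+o(1)}$ for every $\varepsilon\in(0,1)$.*

*(ii) If $\liminf I(\lambda)m/\log n>1$, then $d_{\rm TV}(H,G)\to1$ and $\sup_K(p_K^*-p_K)\to0$.*

**Remark 1.3.** In case (ii), the result of [1] gives $\limsup_n K(\varepsilon)\le\exp(C\sqrt{\log(1/\varepsilon)})$ for $\varepsilon\le1/2$, with $C$ independent of $\lambda$. The proof is constructive. For any fixed $\eta>0$, our estimator has success probability at least $p_K^*-\eta-o(1)$, and with high probability it uses $n^{1+o(1)}$ arithmetic operations.

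The constant $I(\lambda)$ is a relative entropy per vertex, defined in Proposition 3.1. The next theorem describes it for weak and for strong noise.

**Theorem 1.4.** *As $\lambda\to0$,*
$$I(\lambda)=\log\frac1\lambda-\sum_{j\ge2}\frac{\log j}{j(j+1)}+O\Big(\lambda\log\frac1\lambda\Big).$$
*There is a constant $C$ such that, for all sufficiently large $\lambda$,*
$$e^{-\sqrt{2\lambda}-3\lambda^{0.49}}\le I(\lambda)\le C\sqrt\lambda\,e^{-\sqrt{2\lambda}}.$$

Our estimates are uniform in $\lambda$, so the noise may also grow with $n$.

**Theorem 1.5.** *Suppose that $\lambda=\lambda_n\to\infty$ and $\log(2m)\log\lambda=o(\log n)$.*

*(i) If $m\le\lambda^{-1}e^{\sqrt{2\lambda}}\log n$, then $d_{\rm TV}(H,G)\to0$ and $K(\varepsilon)=n^{1-o(1)}$ for every $\varepsilon\in(0,1)$.*

*(ii) If $m\ge e^{\sqrt{2\lambda}+15\lambda^{0.49}}\log n$, then the conclusions of Theorem 1.2(ii) hold.*

The hypotheses of part (ii) can be met whenever $\lambda\le(\log n)^{2-\delta}$ for some $\delta>0$. Both threshold theorems concern small trees and say nothing about the spanning case.

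The proof runs as follows. Near $T$, the graph $H$ looks like a URRT with a Poisson Galton–Watson tree grafted onto each vertex. Cutting the first edge of the URRT leaves two independent smaller objects of the same kind, and we show that the log-likelihood ratio is additive over this cut up to a logarithmic error. It is therefore close to $I(\lambda)m$, which has to exceed $\log n$ for the root to stand out among $n$ vertices.

Additivity also explains why nothing is lost above the threshold. The log-likelihood on one side of an edge measures how many vertices of $T$ lie on that side. These numbers determine the posterior distribution of the root in the noiseless problem.

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. We write $I=I(\lambda)$ and
$$\ell_k=\log\big(2k(\lambda+1/\lambda)\big)>1 .$$
Balls are induced subgraphs, and "w.h.p." means with probability tending to one.

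**Organization of the paper.** Section 2 introduces the likelihood ratios. Section 3 constructs $I(\lambda)$ and proves Theorem 1.4. Section 4 proves Theorems 1.2 and 1.5, and Section 5 lists what remains open.

## 2 Preliminary results

### 2.1 Subtrees of uniform random recursive trees

We use the following standard facts; see [6] for background. Let $e_i$ be the edge joining $i$ to its parent.

**(F1)** Delete from $\mathcal T_k$ the edges $e_i$ with $i$ in a fixed set. Given their sizes, the components, rooted at their oldest vertices, are independent URRTs. If only $e_2$ is deleted, the size of the component of $1$ is uniform on $[k-1]$. If $e_2,\dots,e_M$ are deleted, the sizes divided by $k$ converge in law, as $k\to\infty$, to a uniform point of the simplex.

**(F2)** For $j<k$, the expected number of vertices of $\mathcal T_k$ whose descendant subtree has size $j$ is $k/(j(j+1))$.

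**(F3)** The expected number of vertices of $\mathcal T_k$ at depth $d$ is at most $(1+\log k)^d/d!$.

We also use the variational bound for relative entropy,
$$\mathrm{KL}(P\|Q)\ge \int f\,dP-\log\int e^f\,dQ. \tag{2.1}$$

### 2.2 Histories and likelihood ratios

Let $v$ be a vertex of a locally finite graph $F$. A *history* of length $k$ from $v$ is a pair $(\tau,\varphi)$, where $\tau$ is one of the $(k-1)!$ recursive trees on $[k]$ and $\varphi:\tau\to F$ is an injective homomorphism with $\varphi(1)=v$. When $F$ is a tree, this is a sequence of $k$ distinct vertices that starts at $v$ and in which each later vertex is adjacent to an earlier one. Define
$$\Lambda_k(F,v)=\frac{\#\{\text{histories of length }k\text{ from }v\}}{\lambda^{k-1}(k-1)!}.$$
Let $\Lambda_k^h$ count only those histories for which $\tau$ has height at most $h$. Both quantities increase with $F$. For a rooted tree $t$ we omit the root from the notation.

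If $|t|=k$, the hook length formula gives
$$\Lambda_k(t)=\lambda^{-(k-1)}\,k\Big/\prod_{u\in t}|t_u|, \tag{2.2}$$
where $t_u$ is the descendant subtree of $u$. Up to normalization, this is the rumor centrality of Shah and Zaman [13].

To *decorate* a tree, identify each of its vertices with the root of an independent Poisson($\lambda$) Galton–Watson tree, called its *graft*. Let $Q_k$ be the law of the decorated $\mathcal T_k$ as an unlabeled rooted tree $t$, and write $E_k$ for expectation in this construction. Thus $Q_1$ is the Galton–Watson law.

**Lemma 2.1.** *For nonnegative functions $f$ and $g$,*
$$E_k[f(t)g(\mathcal T_k)]=\frac1{\lambda^{k-1}(k-1)!}\,E_1\Big[f(t)\sum_{(\tau,\varphi)}g(\tau)\Big],$$
*where the sum is over histories of length $k$ from the root. In particular, $dQ_k/dQ_1=\Lambda_k$.*

*Proof.* Fix $\tau$, and suppose its root has $d$ children. Under $Q_1$, the subtrees of the children of the root form a Poisson process with intensity $\lambda Q_1$. By the Mecke formula, summing over ordered choices of $d$ distinct children amounts to multiplying by $\lambda^d$ and attaching $d$ further independent $Q_1$-trees to the root.

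Repeating this inside the attached trees shows that $E_1[f(t)\,\#\{\varphi\}]$ equals $\lambda^{k-1}$ times the mean of $f$ on the decorated $\tau$. Multiply by $g(\tau)$ and average over $\tau$. ∎

Two consequences are
$$Q_k(\Lambda_k\le e^{-x})\le e^{-x},\qquad E_k[\Lambda_k^h/\Lambda_k]=\mathbb P(\mathcal T_k\text{ has height}\le h). \tag{2.3}$$

**Lemma 2.2 (Gluing).** *Let $t_1,\dots,t_M$ be disjoint rooted subtrees of a tree $t$, whose roots $v_1,\dots,v_M$ form a history. If $k=k_1+\dots+k_M$ with all $k_i\ge1$, then for $h\le\infty$,*
$$\Lambda_k^{h+M}(t,v_1)\ge(\lambda k)^{-(M-1)}\prod_{i=1}^M\Lambda_{k_i}^h(t_i).$$

*Proof.* Choose a history of length $k_i$ in each $t_i$. List $v_1,\dots,v_M$ first, and then interleave the remaining vertices in any of $(k-M)!/\prod_i(k_i-1)!$ ways. The resulting histories are distinct, and $(k-M)!/(k-1)!\ge k^{-(M-1)}$. ∎

### 2.3 An exact second moment

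In a Yule tree, every vertex gives birth at rate one. At age $a$ the size is geometric with mean $e^a$, and given its size the tree is a URRT. Hence the law $R_a$ of the decorated Yule tree of age $a$ has $Q_1$-density
$$L_a=\sum_{k\ge1}e^{-a}(1-e^{-a})^{k-1}\Lambda_k. \tag{2.4}$$

Under $R_a$, the subtrees $t_c$ of the children $c$ of the root form a Poisson process with intensity $\lambda Q_1+\int_0^aR_u\,du$. Therefore, $Q_1$-almost surely,
$$L_a(t)=e^{-a}\prod_c\big(1+X_a(t_c)\big),\qquad X_a=\frac1\lambda\int_0^aL_u\,du. \tag{2.5}$$
We compute moments from $E_1\prod_cf(t_c)=\exp(\lambda E_1[f-1])$ and $\lambda E_1X_a=a$.

**Lemma 2.3.** *Let $a<\sqrt{2\lambda}$ and $\gamma=1-a^2/(2\lambda)$. Then*
$$E_1L_a^2=\gamma^{-2},\qquad \lambda E_1X_a^2=2\log(1/\gamma).$$
*If in addition $ea^3\gamma^{-6}\le\lambda^2$, then $\lambda E_1X_a^3\le1$.*

*Proof.* Let $L_u^{(d)}$ be the density of $R_u$ restricted to the first $d$ generations. This is a martingale in $d$ that starts at $1$ and converges to $L_u$. Formula (2.5) holds with $L^{(d+1)}$ on the left and $L^{(d)}$ on the right. Thus $\Psi_d(u,v)=E_1[L_u^{(d)}L_v^{(d)}]$ satisfies
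$$\Psi_{d+1}(u,v)=\exp\Big(\frac1\lambda\int_0^u\!\!\int_0^v\Psi_d\Big),\qquad u,v\le a.$$

Direct integration shows that $\Phi(u,v)=(1-uv/(2\lambda))^{-2}$ is a fixed point of this recursion. By induction $\Psi_d\le\Phi$, so the martingales converge in $L^2$, and $\Psi(u,v)=E_1[L_uL_v]$ is also a fixed point. Consequently
$$0\le\Phi-\Psi\le\frac{\gamma^{-2}}\lambda\int_0^u\!\!\int_0^v(\Phi-\Psi).$$
Iterating this inequality gives $\Psi=\Phi$, and both identities follow.

Next let $M_d=\sup_{u\le a}E_1(L_u^{(d)})^3$. Expanding $(1+X)^3$ and using Minkowski's inequality, we get
$$M_{d+1}\le\gamma^{-6}\exp(a^3M_d/\lambda^2).$$
Under the extra hypothesis, induction gives $M_d\le e\gamma^{-6}$ for all $d$. Fatou's lemma and Minkowski's inequality then give $\lambda E_1X_a^3\le ea^3\gamma^{-6}/\lambda^2\le1$. ∎

The function $\log\Phi$ is the classical solution of Liouville's equation $\partial_u\partial_vf=e^f/\lambda$. A related product formula for counts of rooted trees appears in Hoffman [9].

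## 3 The information carried by a recursive tree

### 3.1 A law of large numbers for the log-likelihood

Put $Y_k=\log\Lambda_k$ and $D_k=E_kY_k=\mathrm{KL}(Q_k\|Q_1)$.

**Proposition 3.1.** *For every $\lambda>0$, the limit $I(\lambda)=\lim_kD_k/k$ exists and lies in $(0,\infty)$. For all $k\ge1$,*
$$|D_k-Ik|\le C\ell_k, \tag{3.1}$$
$$\|Y_k-Ik\|_{L^2(Q_k)}\le C\ell_k\big(1+ke^{-\sqrt{2\lambda}}\big)^{3/4}. \tag{3.2}$$

The proof rests on the next lemma. For $k\ge2$, delete $e_2$ from the decorated $\mathcal T_k$. Let $t'$ and $t''$ be the components of $1$ and $2$, and let $J$ be the number of vertices of $\mathcal T_k$ in $t'$. By (F1), $J$ is uniform on $[k-1]$, and given $J$ the pair $(t',t'')$ has law $Q_J\otimes Q_{k-J}$. Define $\xi_k$ by
$$Y_k(t)=Y_J(t')+Y_{k-J}(t'')+\xi_k. \tag{3.3}$$

**Lemma 3.2.** *We have $\|\xi_k\|_2\le3\ell_k$.*

*Proof.* Lemma 2.2 gives $\xi_k\ge-\log(\lambda k)\ge-\ell_k$.

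For the upper tail, write $t'\oplus t''$ for the tree obtained by making the root of $t''$ a child of the root of $t'$. The denominator of $e^{\xi_k}$ is exactly the density of $(t',t'')$ given $J$. Writing $\deg$ for the root degree and using the Mecke formula, we obtain
$$E_k[e^{\xi_k}\mid J]\le\iint\Lambda_k(t'\oplus t'')\,dQ_1\,dQ_1=\frac{E_1[\deg\cdot\Lambda_k]}\lambda=\frac{E_k\deg}\lambda\le\frac{\lambda+k}\lambda\le e^{\ell_k}.$$
So $|\xi_k|>\ell_k+x$ has probability at most $e^{-x}$, and $\|\xi_k\|_2\le\ell_k+\sqrt2$. ∎

*Proof of Proposition 3.1.* Since $Y_1=0$, induction and (3.3) show that $Y_k\in L^2(Q_k)$.

*The mean.* Put $b_1=0$ and $b_k=E_k\xi_k$. Taking expectations in (3.3) gives
$$D_k=\frac2{k-1}\sum_{j<k}D_j+b_k.$$
This is a recurrence of Quicksort type (see [10]). With $u_k=(D_k-b_k)/k$, it becomes $u_1=0$ and $u_{k+1}-u_k=2b_k/(k(k+1))$. Hence the limit exists and equals
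$$I=\sum_{j\ge2}\frac{2b_j}{j(j+1)}.$$
Bounding the tail of this series with $|b_j|\le3\ell_k+3\log(j/k)$ for $j\ge k$ proves (3.1).

*Positivity.* The root degree has mean at least $\log k$ under $Q_k$, and it is Poisson($\lambda$) under $Q_1$. By (2.1) and (3.1), for every $\theta>0$,
$$Ik\ge\theta\log k-\lambda e^\theta-C\ell_k.$$
For $\theta=C+1$, the right side is positive when $k$ is large.

*Fluctuations.* Let $V_k$ be the left side of (3.2), and put $k_0=\max(1,e^{\sqrt{2\lambda}-1})$.

Suppose first that $2\le k\le k_0$, and take $a=\log k$. Then (2.4) gives $\Lambda_k\le ekL_a$, and $1-a^2/(2\lambda)\ge1/\sqrt{2\lambda}$. By Lemma 2.3,
$$E_k\Lambda_k=E_1\Lambda_k^2\le2e^2k^2\lambda\le e^{3\ell_k}.$$
Together with (2.3), this shows that
$$\|Y_k\|_{L^2(Q_k)}\le C\ell_k\qquad(k\le k_0), \tag{3.4}$$
the case $k=1$ being trivial. By (3.1), $V_k\le C\ell_k$ in this range.

Let $f(x)=\max(1,4x/k_0)^{3/2}$. We show by induction that $V_k\le A\ell_k\sqrt{f(k)}$ for a large universal constant $A$. For $k>k_0$ we have $f(k)\ge8$, and the convexity of $f$ gives
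$$\frac2{k-1}\sum_{j<k}f(j)\le\frac2k\int_0^kf\le\frac12+\frac45f(k)\le0.9f(k).$$

Given $J$, the variables $Y_J(t')-IJ$ and $Y_{k-J}(t'')-I(k-J)$ are independent. By (3.1), their means are at most $C\ell_k$ in absolute value. So (3.3) and Lemma 3.2 yield
$$V_k\le\sqrt{0.9}\,A\ell_k\sqrt{f(k)}+C\ell_k,$$
where $C$ does not depend on $A$. For large $A$ this closes the induction and proves (3.2). ∎

### 3.2 Weak and strong noise

*Proof of Theorem 1.4.* We treat the three claims in turn.

*Weak noise.* Let $\lambda<1$, so that $t$ is finite. By (2.2) and (F2),
$$\frac1k\,\mathbb E\log\Lambda_k(\mathcal T_k)\to\log\frac1\lambda-\sum_{j\ge2}\frac{\log j}{j(j+1)}.$$
Since $\Lambda_k(t)\ge\Lambda_k(\mathcal T_k)$, this limit is a lower bound for $I$.

For the upper bound, apply Lemma 2.1 with $g=1/\Lambda_k$ and $f(t)=\Lambda_k(t)/\binom{|t|}k$, taking $f=0$ if $|t|<k$. The normalized sum of $g$ over histories counts the $k$-vertex subtrees of $t$ that contain the root. There are at most $\binom{|t|}k$ of these, so $E_k[fg]\le1$. By Jensen's inequality,
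$$D_k\le\mathbb E\log\Lambda_k(\mathcal T_k)+E_k\log\binom{|t|}k.$$
We have $\binom{|t|}k\le(1-\lambda)^{-k}\lambda^{-(|t|-k)}$ and $E_k(|t|-k)=k\lambda/(1-\lambda)$. Thus the last term is $O(k\lambda\log(1/\lambda))$ as $\lambda\to0$.

*Strong noise, upper bound.* Take $k=\lfloor k_0\rfloor$ in (3.1) and (3.4). This gives $Ik\le C\ell_k\le C\sqrt\lambda$.

*Strong noise, lower bound.* We find a weak test just before the second moment diverges, and then amplify it. Ganassali, Massoulié, and Semerjian [8] use a strategy of this kind for testing correlation between two Galton–Watson trees.

Put $h(a)=-\log E_1\sqrt{L_a}$. By (2.5) and Taylor's formula,
$$h(a)=\lambda E_1\Big[1+\frac{X_a}2-\sqrt{1+X_a}\Big]\ge\frac\lambda8E_1X_a^2-\frac\lambda{16}E_1X_a^3.$$
Define $a_0$ by $1-a_0^2/(2\lambda)=2\lambda^{-1/12}$. All hypotheses of Lemma 2.3 hold at $a_0$, so
$$h(a_0)\ge\tfrac1{48}\log\lambda-1. \tag{3.5}$$

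Suppose that $h(a)\ge1$, and let $A_a=\{L_a\ge1\}$. Both $Q_1(A_a)$ and $R_a(A_a^c)$ are at most $e^{-h(a)}$. By (2.4), the event $A_a$ is preserved when a tree is enlarged. Decorated Yule trees can be coupled to grow with their age, so $R_u(A_a)\ge1/2$ for all $u\ge a$.

Let $N_a$ count the children of the root whose subtree lies in $A_a$. Under $Q_1$, it is Poisson with mean $\alpha\le\lambda e^{-h(a)}$. Under $R_{a+w}$, it is Poisson with mean $\beta\ge\alpha+w/2$. Passing to a statistic can only increase the Hellinger affinity, so
$$h(a+w)\ge\frac{(\sqrt\beta-\sqrt\alpha)^2}2\ge\frac{w^2}{32\lambda e^{-h(a)}+8w}. \tag{3.6}$$

Take $w=\lambda^{0.49}$ with $\lambda$ large. By (3.5) and (3.6),
$$h(a_0+w)\ge c\lambda^{1/1200}\ge\log\lambda.$$
A second use of (3.6) gives $h(a_0+2w)\ge w/9$. Now put $a=a_0+3w$ and apply (2.1) to the function $(w/10)N_{a_0+2w}$. This gives
$$\mathrm{KL}(R_a\|Q_1)\ge\frac{w^2}{20}-\lambda e^{w/10-w/9}\ge\frac{\lambda^{0.98}}{20}-1.$$
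On the other hand, the convexity of relative entropy and (3.1) give
$$\mathrm{KL}(R_a\|Q_1)\le Ie^a+C(a+\ell_1)\le Ie^a+C\sqrt\lambda.$$
Therefore $I\ge e^{-a}\ge e^{-\sqrt{2\lambda}-3w}$. ∎

## 4 Root finding in a large noisy graph

Theorems 1.2 and 1.5 both follow from the next statement.

**Proposition 4.1.** *Let $\lambda=\lambda_n$ be bounded away from zero, and put $\mu=I(\lambda)m$. Suppose that*
$$\log(2m)\log(2+\lambda)=o(\log n),\qquad \ell_m\big(1+me^{-\sqrt{2\lambda}}\big)^{3/4}=o(\mu+\log n). \tag{4.1}$$
*Then statements (i) and (ii) of Theorem 1.2 hold.*

We assume (4.1) in Sections 4.1–4.4. Random $o(\cdot)$ terms are understood in probability.

### 4.1 Local likelihood ratios

Choose an even integer $r=r_n\to\infty$ with $r\ge8(1+\log m)$ and $r\log(2+\lambda)=o(\log n)$. By (F3), $\mathcal T_k$ has height at most $r/2$ w.h.p., uniformly in $k\le m$. Write $Z_k=\Lambda_k^r$. The value $Z_k(F,v)$ depends only on the ball of radius $r$ around $v$.

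For $k\le m$, let $H_{k,v}$ denote the observed graph when the planted tree has $k$ vertices and root $v$. Adding $k-1$ specified edges to $G$ is the same as conditioning on their presence, an event of probability $(\lambda/n)^{k-1}$. Summing over histories gives, for $f\ge0$,
$$\mathbb E\big[f(H_{k,v})\mathbf 1_{\{\text{height}\le r\}}\big]=c_k\,\mathbb E\big[f(G)Z_k(G,v)\big],\qquad c_k=\prod_{i=1}^{k-1}\frac n{n-i}. \tag{4.2}$$
Here $1\le c_k=1+o(1)$. In particular, $\mathbb EZ_k(G,v)\le1$.

Let $U$ be the subgraph induced by the vertices within distance $6r$ of the planted tree.

**Lemma 4.2.** *Uniformly in $k\le m$, we have $\mathbb E|U|\le n^{o(1)}$. There is a coupling under which, w.h.p., $U$ is the decorated planted tree with its grafts cut at depth $6r$, and $G$ has no edge between planted vertices.*

*Proof.* Counting paths gives $\mathbb E|U|\le m(1+\lambda)^{6r}=n^{o(1)}$. Explore $G$ breadth first from the planted vertices to depth $6r$. W.h.p. at most $s=n^{1/5}$ vertices are found. Up to that size, each binomial number of new neighbors can be coupled with an independent Poisson($\lambda$) variable, with error at most $(\lambda^2+s\lambda)/n$. The probability of any further edge of $G$ among the vertices found is at most $s^2\lambda/n$. Since $\lambda=n^{o(1)}$, the total error tends to zero. ∎

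**Lemma 4.3.** *Uniformly in $k\le m$, each of*
$$\log\Lambda_k^{r/2}(H_{k,v},v),\qquad\log Z_k(H_{k,v},v),\qquad\max_{j\le m}\ \max_{w:\,d(v,w)\le6r}\log Z_j(H_{k,v},w)$$
*equals $Ik+o(\mu+\log n)$.*

*Proof.* For the first two quantities, use Lemma 4.2 to pass to $Q_k$. By (2.3), the height restriction changes the logarithm by $o(1)$. Now apply (3.2) and (4.1).

The third quantity is at least the second. For an upper bound, define
$$W(F)=\sum_{j\le m}\ \sum_{w:\,d_F(v,w)\le6r}Z_j(F,w).$$
Applying (4.2) twice gives
$$\mathbb E\Big[\frac{W(H_{k,v})}{Z_k(H_{k,v},v)};\ \text{height}\le r\Big]\le c_k\,\mathbb EW(G)\le c_k\sum_{j\le m}\sum_{w}\mathbb P\big(d_{H_{j,w}}(v,w)\le6r\big).$$
By symmetry, the inner sum is the expected size of the ball of radius $6r$ around the root of a planted tree of size $j$. The right side is therefore at most $n^{o(1)}$ by Lemma 4.2. Markov's inequality gives $\log W(H_{k,v})\le\log Z_k(H_{k,v},v)+o(\log n)$. ∎

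### 4.2 Below the threshold

*Proof of Proposition 4.1(i).* Fix $y$ with $\limsup\mu/\log n<y<1$, and put
$$\bar Z(F,v)=Z_m(F,v)\mathbf 1_{\{Z_m(F,v)\le n^y\}},\qquad S(F)=\frac1n\sum_v\bar Z(F,v).$$
By (4.2), the law of $H$ has density at least $S$ with respect to the law of $G$. By (4.2) and Lemma 4.3, $\mathbb ES(G)\to1$.

For $v\notin U$ we have $\bar Z(H,v)=\bar Z(G,v)$. Hence
$$\mathbb E[S(G)^2]\le\mathbb ES(H)\le\mathbb ES(G)+n^{y-1}\mathbb E|U|\le1+o(1).$$
Thus $S(G)\to1$ in $L^2$, and $d_{\rm TV}(H,G)\le\mathbb E(1-S(G))^+\to0$.

Let $A(\cdot)$ be any estimator that returns at most $K$ vertices. By (4.2) and Lemma 4.3,
$$\mathbb P(\rho\in A(H))\le o(1)+\frac{c_m}n\,\mathbb E\sum_{v\in A(G)}\bar Z(G,v)\le o(1)+2Kn^{y-1}.$$
If $\mu/\log n\to x$, letting $y\downarrow x$ gives $K(\varepsilon)\ge n^{1-x-o(1)}$.

Conversely, fix $y<x$. The set $\{v:Z_m(H,v)\ge n^y\}$ contains $\rho$ w.h.p., and its expected size is at most $n^{1-y}+\mathbb E|U|$. Its size is therefore at most $n^{1-y}\log n$ w.h.p. Letting $y\uparrow x$ finishes the proof. ∎

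### 4.3 Measuring the hidden tree

From now on, suppose that $\mu\ge(1+\delta)\log n$ for some fixed $\delta>0$. The errors in Lemma 4.3 are then $o(\mu)$. Also $m\to\infty$, because $I\le C\ell_1=o(\log n)$ by (3.1).

Markov's inequality and Lemma 4.3 show that w.h.p.
$$\max_vZ_m(G,v)\le n^{1+\delta/2}<Z_m(H,\rho). \tag{4.3}$$
This already proves that $d_{\rm TV}(H,G)\to1$.

Let $\hat v$ maximize $Z_m(H,v)$ among the vertices whose ball of radius $r$ is a tree, and let $B$ be the ball of radius $4r$ around $\hat v$. W.h.p. $\rho$ is one of the competing vertices. By (4.3), $\hat v$ then lies within distance $r$ of $T$, and so within distance $2r$ of $\rho$.

It follows that $B$ contains every vertex within distance $r$ of $T$, and that $B$ lies within distance $6r$ of $\rho$. By Lemma 4.2, $B$ is w.h.p. a tree. We work on these events; the estimator may return anything when it is undefined.

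For a subgraph $F$ of $B$, define its *evidence* by
$$\mathrm{Ev}(F)=\max_{j\le m}\ \max_{w\in F}\log Z_j(F,w)\ge0.$$
Evidence increases with $F$, and $\mathrm{Ev}(B)=(1+o(1))\mu$ by Lemma 4.3. For an edge $uv$ of $B$, let $B_{uv}$ be the component of $u$ in $B-uv$. Put
$$s(u,v)=\frac{|T\cap B_{uv}|}m,\qquad\hat s(u,v)=\frac{\mathrm{Ev}(B_{uv})}{\mathrm{Ev}(B)}.$$
The second quantity is computed from $H$ alone.

**Proposition 4.4.** *The maximum of $|\hat s(u,v)-s(u,v)|$ over all directed edges of $B$ tends to zero in probability.*

*Proof.* Identify $T$ with $\mathcal T_m$, and fix $M\ge2$. By a *piece* we mean either a component of $T-e_i$ for some $2\le i\le M$, or one of the components $T^1,\dots,T^M$ of $T-\{e_2,\dots,e_M\}$. Write $m_i=|T^i|$.

Let $T'$ be a piece with oldest vertex $\rho'$. By (F1), given its size it is a uniformly placed URRT, independent of $G$. So Lemma 4.3 applies to $T'\cup G$, simultaneously for the boundedly many pieces.

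Let $B'$ be the part of $B$ formed by $T'$ and the grafts at its vertices. Then $B'\subseteq T'\cup G$. By Lemma 4.2, $B'$ contains the ball of radius $r$ around $\rho'$ in $T'\cup G$. It also lies within distance $6r$ of $\rho'$ in that graph, since the path from $\rho$ to any vertex of $B'$ passes through $\rho'$. Lemma 4.3 therefore gives
$$\mathrm{Ev}(B')=I|T'|+o(\mu),\qquad\log\Lambda^{r/2}_{|T'|}(B',\rho')=I|T'|+o(\mu). \tag{4.4}$$
This proves the claim for both orientations of $e_2,\dots,e_M$.

Any other edge $uv$ belongs to the part $B^i$ associated with some $T^i$. Let $v$ be the endpoint farther from $\rho$. Since $B_{vu}\subseteq B^i$, both $s(v,u)$ and $\hat s(v,u)$ lie in $[0,\,m_i/m+o(1)]$.

The other side $B_{uv}$ contains the vertices $1,\dots,M$ and every $B^j$ with $j\ne i$. Apply Lemma 2.2 with $h=r/2$, using the single vertex $i$ with $k_i=1$, and using $B^j$ with $k_j=m_j$ for $j\neq i$. By (4.4),
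$$\mathrm{Ev}(B_{uv})\ge I(m-m_i)-M\ell_m-o(\mu).$$
As $\ell_m=o(\mu)$, both $s(u,v)$ and $\hat s(u,v)$ lie in $[1-m_i/m-o(1),\,1]$.

The error terms depend only on the pieces, not on the edge $uv$. So the maximum in the statement is at most $\max_im_i/m+o(1)$. By (F1), $\max_im_i/m$ tends to zero in probability as $n\to\infty$ and then $M\to\infty$. ∎

### 4.4 Recovering the noiseless posterior

*Proof of Proposition 4.1(ii).* Let $\pi$ be the conditional law of $\rho$ given the unrooted tree $T$. Then $\pi(u)$ is proportional to $\Lambda_m(T,u)$. By (2.2), for each edge $uv$ of $T$,
$$\frac{\pi(u)}{\pi(v)}=\frac{s(u,v)}{s(v,u)}. \tag{4.5}$$
Since $G$ is independent of $(T,\rho)$, a set $A$ computed from $H$ contains $\rho$ with probability $\mathbb E\pi(A)$. Also, $p_K^*=\mathbb E\max_{|A|\le K}\pi(A)$.

Fix $\eta\in(0,1/4)$. Let $\mathcal C$ be the graph formed by the edges $uv$ of $B$ for which both $\hat s(u,v)$ and $\hat s(v,u)$ are at least $\eta$. Evidence is monotone, so an edge lying between two edges of $\mathcal C$ also belongs to $\mathcal C$. Thus $\mathcal C$ is a tree or is empty.

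Let $\hat\pi$ be the probability measure on the vertices of $\mathcal C$ that satisfies (4.5) with $\hat s$ in place of $s$. If $\mathcal C$ is empty, choose $\hat\pi$ arbitrarily. Our estimator $\hat A$ consists of the $K$ vertices of largest $\hat\pi$-mass.

By Proposition 4.4, w.h.p. every edge of $\mathcal C$ is an edge of $T$ with at least $\eta m/2$ vertices of $T$ on each side. By (F2), the expected number of such edges is at most $2/\eta$. On each edge of $\mathcal C$, the ratio (4.5) is estimated within a factor $1+o(1)$. Consequently
$$d_{\rm TV}(\hat\pi,\pi)\le1-\pi(\mathcal C)+o(1).$$

If $e_2$ has at least $2\eta m$ vertices of $T$ on each side, then $e_2\in\mathcal C$, outside an event of vanishing probability. By (F1),
$$\mathbb E[1-\pi(\mathcal C)]=\mathbb P(\rho\notin\mathcal C)\le4\eta+o(1).$$
Finally, $\pi(\hat A)\ge\max_{|A|\le K}\pi(A)-2d_{\rm TV}(\hat\pi,\pi)$. Taking expectations gives
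$$\mathbb P(\rho\in\hat A)\ge p_K^*-8\eta-o(1),$$
uniformly in $K$. Since $\eta$ is arbitrary, the proof is complete. ∎

To verify the operation count in Remark 1.3, set $F_t^h(z)=\sum_k\Lambda_k^h(t)z^{k-1}$. Interleaving histories in the subtrees of the root gives
$$F_t^0=1,\qquad F_t^h(z)=\prod_c\Big(1+\frac1\lambda\int_0^zF_{t_c}^{h-1}\Big).$$
Thus $Z_1,\dots,Z_m$ can be computed in $O(sm^2)$ operations at a vertex whose ball of radius $r$ is a tree with $s$ vertices. W.h.p. the balls of radius $r+1$ in $H$ have total size $n^{1+o(1)}$, which bounds the cost of finding $\hat v$. The remaining computations are polynomial in $m$ and $|B|=n^{o(1)}$.

### 4.5 Proofs of the threshold theorems

*Proof of Theorem 1.2.* For fixed $\lambda$, the first condition in (4.1) says that $m=n^{o(1)}$. The second holds because $m^{3/4}\log(2m)=o(m+\log n)$. Apply Proposition 4.1. ∎

*Proof of Theorem 1.5.* The first condition in (4.1) is assumed, and it implies $\ell_m=o(\log n)$. Put $y=me^{-\sqrt{2\lambda}}$.

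In case (i), $y\le\lambda^{-1}\log n$, so $\mu=o(\log n)$ by Theorem 1.4. Moreover $\ell_m=O(\sqrt\lambda+\log\log n)$, so $\ell_my^{3/4}=o(\log n)$. Proposition 4.1(i) applies with $x=0$.

In case (ii), $y\ge e^{15\lambda^{0.49}}\log n$. Theorem 1.4 gives $\mu\ge ye^{-3\lambda^{0.49}}$, whence $\mu/\log n\to\infty$ and $\mu\ge y^{4/5}$. Also $\ell_m=O(\log y+\sqrt\lambda)=O(\log^2y)$. So $\ell_m(1+y)^{3/4}=o(\mu)$, and Proposition 4.1(ii) applies. ∎

## 5 Discussion

Two features of uniform attachment produce the logarithmic threshold. Splitting a tree of size $k$ changes its log-likelihood by only $O(\log k)$. Meanwhile the degree of its root carries more information than any fixed multiple of $\log k$. Sufficiently large subtrees therefore contribute more evidence than it costs to join them, whatever the value of $\lambda$. A path has no vertices of growing degree, which is consistent with the critical noise level found in [11].

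Three questions remain open. We do not describe the window $I(\lambda)m=(1+o(1))\log n$. We have no closed form for $I(\lambda)$, and we do not expect the exponent $0.49$ in Theorem 1.4 to be optimal. Finally, our argument needs a logarithmic neighborhood of the planted tree to be free of cycles, so it does not cover trees whose size is a fixed power of $n$. The degree filter of [5] is a natural tool for that range.
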